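# The Price of a Fixed Decision Boundary in Robust Classification via Abstaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with an abstain option can trade nominal error for adversarial error by varying its abstain region while its decision boundary stays fixed. We ask which boundary should be fixed. We define the price of a boundary as the factor in nominal error that it needs to match the adversarial error of every classifier whose boundary and abstain region are designed jointly. The Bayes boundary has worst-case price 2. When the perturbed densities are known, the best boundary has worst-case price 4/3. When the adversary is unknown, a boundary drawn at random from a rule that uses only the nominal densities achieves 3/2, even against adaptive attacks. These three constants are sharp and hold for any dimension and any number of classes. For binary problems, we also find the optimal price against an unknown adversary for every pair of densities. Finally, we show that the binary five-nearest-neighbor classifier has asymptotic price below 1.503, while every universally consistent learning rule has worst-case price at least 2.

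## I. Introduction

An adversary who perturbs the inputs of a classifier can cause errors that are unacceptable in safety-critical systems. One defense is to let the classifier abstain. Al Makdah, Katewa, and Pasqualetti [1] study this defense through two metrics. The nominal error counts mistakes and abstentions on clean inputs, and the adversarial error counts only mistakes on perturbed inputs. They fix the decision boundary and show that enlarging the abstain region raises the first metric and lowers the second. This models a deployed classifier followed by a monitor, which can be retuned and can veto a decision but cannot replace it.

Each boundary thus has its own tradeoff curve, and the boundary is chosen before the operating point, and often before the threat is known. Which boundary should one choose? Without an adversary, the Bayes boundary is optimal at every rejection rate [3]. We show that with an adversary no boundary need be optimal along the whole curve, and that the Bayes boundary is not the best compromise.

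**Contributions.** We make three contributions. First, we introduce the price of a boundary, which compares its entire tradeoff curve with the jointly optimal one. Second, we determine the worst-case price in the settings below and, for binary problems with an unknown adversary, the optimal price for each distribution. Third, we show that a nearly optimal boundary can be learned from clean data.

| Boundary | Adversary | Worst-case price |
|---|---|---|
| Bayes | arbitrary | 2 |
| best | known perturbed densities | 4/3 |
| best | known norm ball, adversarial error relaxed by a factor 4 | 4/3 |
| best random | unknown, or a norm ball of unknown radius | 3/2 |
| best | known norm ball | between 1.49 and 3/2 |
| five nearest neighbors (binary, large sample) | unknown | between 3/2 and 1.503 |

We do not determine the exact constant in the fifth row. The conclusion of [1] asks whether tuning the boundary together with the abstain region improves the tradeoff. The second row shows that in the model of [1] it does, and that the largest possible gain over a well-chosen fixed boundary is a factor 4/3.

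**Related work.** Rejection rules for a given classifier are derived in [4] and learned in [5], without an adversary. Laidlaw and Feizi [2] define the two errors for norm-bounded attacks, bound them for margin-based abstention, and find experimentally that joint training does better. Tramèr [6] converts between abstaining classifiers at one radius and ordinary classifiers at half that radius, and Chen et al. [7] refine one direction of this conversion. There, the boundary depends on the classifier being matched. Recent bounds on the accuracy–robustness tradeoff [8], [9] concern classifiers that never abstain. We know of no earlier bound for one boundary against the whole jointly optimal curve, other than the factor 2 that a union bound gives.

Our proofs use three known ideas: abstaining where two classifiers disagree [11], replacing a randomized rule by a deterministic one under an atomless distribution [12], and doubling, as in online bidding [13]. The gain from randomizing near ties parallels a result on metric distortion in voting [14].

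**Paper's organization.** Section II defines the price and gives two tools. Section III proves the bounds and works out an example. Section IV treats learned boundaries, and Section V concludes.

## II. Problem setup and preliminary notions

An observation $x\in\mathbb R^d$ belongs to one of the classes $\mathcal H_i$, $i\in\mathcal Y=\{0,\dots,m-1\}$, with densities $f_i$ and priors $p_i$. Let $\mu$ be the distribution with density $f=\sum_i p_if_i$. Let $\eta_i=p_if_i/f$ be the posteriors, with $\eta_i=1/m$ where $f=0$. All sets and maps are Borel.

A *classifier* is a map $c:\mathbb R^d\to\mathcal Y\cup\{\mathrm a\}$, where $\mathrm a$ means abstaining. A *boundary* is a classifier $h$ that never abstains. For $A\subseteq\mathbb R^d$, the classifier $h_A$ abstains on $A$ and equals $h$ elsewhere. As in the tradeoff theorem of [1], the shape of $A$ is unrestricted.

**Definition 1 (Nominal error).** With the convention $\eta_{\mathrm a}=0$,
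$$e_{\rm nom}(c)=\int\big(1-\eta_{c(x)}(x)\big)\,d\mu .$$

The minimum is the Bayes error $e_B=\int(1-\max_i\eta_i)\,d\mu$. We assume $e_B>0$. Otherwise, the proof of Theorem III.1 shows that the Bayes boundary loses nothing.

**Definition 2 (Adversarial error).** An *adversary* is a map $e_{\rm adv}$ from classifiers to $[0,1]$ that vanishes on the classifier that always abstains and is *monotone*: $e_{\rm adv}(c')\le e_{\rm adv}(c)$ whenever $c'(x)\in\{c(x),\mathrm a\}$ for all $x$. It is *subadditive* if
$$e_{\rm adv}(h_{\cap_l A_l})\le\sum_l e_{\rm adv}(h_{A_l})$$
for every boundary $h$ and every sequence of sets $A_l$.

The *density adversary* of [1] replaces each $f_i$ by a density $\tilde f_i$, so that
$$e_{\rm adv}(c)=\int b_{c(x)}(x)\,dx,\qquad b_i=\sum_{j\ne i}p_j\tilde f_j,\quad b_{\mathrm a}=0 .$$
The *ball adversary* of [2], with radius $\varepsilon$, adapts to the classifier:
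$$e_{\rm adv}(c)=\sum_i p_i\,\mathbf P\big[\exists\,\tilde x:\ \|\tilde x-x\|<\varepsilon,\ c(\tilde x)\notin\{i,\mathrm a\}\ \big|\ \mathcal H_i\big].$$
Both are monotone and, by the union bound, subadditive. So is the supremum of any family of them.

**Definition 3 (Price of a boundary).** The jointly optimal curve and the curve of a boundary $h$ are
$$e^*(\zeta)=\inf\{e_{\rm adv}(c):e_{\rm nom}(c)\le\zeta\},\qquad e_h(\zeta)=\inf\{e_{\rm adv}(h_A):e_{\rm nom}(h_A)\le\zeta\},$$
with $\inf\varnothing=\infty$. For $\beta\ge1$, let
$$\Pi_\beta(h)=\inf\{\alpha\ge1:\ e_h(\alpha\zeta)\le\beta e^*(\zeta)\text{ for all }\zeta\ge e_B\}.$$
The *price* of $h$ is $\Pi(h)=\Pi_1(h)$.

Our lower bounds use the following consequence. If $\Pi_\beta(h)<\alpha$, then for every classifier $c$ and every $E>\beta e_{\rm adv}(c)$ there is a set $A$ with
$$e_{\rm nom}(h_A)\le\alpha\, e_{\rm nom}(c),\qquad e_{\rm adv}(h_A)<E. \tag{1}$$

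Our upper bounds use boundaries that interleave the labels. A *rule* assigns to each $x$ a probability vector $q(x)$ on $\mathcal Y$. A *list* assigns to each $x$ a set $S(x)\subseteq\mathcal Y$. The classifier $h[S]$ outputs $h(x)$ if $h(x)\in S(x)$ and abstains otherwise. Let
$$N_q(S)=\int\Big(1-\sum_{i\in S(x)}q_i(x)\eta_i(x)\Big)d\mu .$$
A sequence of random boundaries $H_n$ *realizes* $q$ if, for every $t>0$,
$$r_n(t):=\sup_S\ \mathbf P\big[\,|e_{\rm nom}(H_n[S])-N_q(S)|>t\,\big]\to0 .$$

**Lemma II.1 (From rules to boundaries).** Every rule $q$ is realized by a sequence constructed from $q$ and $\mu$ alone. Further, let $H_n$ be any sequence realizing $q$, and let $\alpha,\beta\ge1$. Suppose that each classifier $c$ has a list $S_c$ such that
$$N_q(S_c)\le\alpha\,e_{\rm nom}(c),\qquad e_{\rm adv}(h[S_c])\le\beta\,e_{\rm adv}(c)\quad\text{for all boundaries }h. \tag{2}$$
Then, for every $\delta>0$, we have $\Pi_\beta(H_n)\le\alpha+\delta$ outside an event whose probability tends to zero, uniformly over the adversaries satisfying (2).

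*Proof.* Since $\mu$ has a density, we can partition $\mathbb R^d$ into $n$ slabs of measure $1/n$. Draw independent $U_1,\dots,U_n$ uniformly from $[0,1)$. On slab $k$, set $H_n(x)=i$ when $\sum_{j<i}q_j(x)\le U_k<\sum_{j\le i}q_j(x)$. Then $e_{\rm nom}(H_n[S])$ has mean $N_q(S)$ and is a sum of $n$ independent terms in $[0,1/n]$. Hoeffding's inequality gives $r_n(t)\le2e^{-2nt^2}$.

For the second claim, choose $\gamma>0$ with $(\alpha+\gamma)(1+\gamma)\le\alpha+\delta$. Let $\zeta_k=e_B(1+\gamma)^k$ for $k=0,\dots,K$, where $\zeta_K\ge1$. Fix $k$, and take classifiers $c_l$ with $e_{\rm nom}(c_l)\le\zeta_k$ and $e_{\rm adv}(c_l)\to e^*(\zeta_k)$. By (2), each event
$$e_{\rm nom}(H_n[S_{c_l}])>(\alpha+\gamma)\zeta_k$$
has probability at most $r_n(\gamma e_B)$. By Fatou's lemma, so does the event that all but finitely many of them occur. Outside this last event, (2) gives $e_{H_n}((\alpha+\gamma)\zeta_k)\le\beta e^*(\zeta_k)$.

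This inequality therefore holds for all $k$ outside an event of probability at most $(K+1)r_n(\gamma e_B)$. Given $\zeta\in[e_B,1]$, pick $k$ with $\zeta\le\zeta_k\le(1+\gamma)\zeta$. Both curves are nonincreasing, so
$$e_{H_n}((\alpha+\delta)\zeta)\le e_{H_n}((\alpha+\gamma)\zeta_k)\le\beta e^*(\zeta_k)\le\beta e^*(\zeta).$$
For $\zeta>1$, both sides vanish. ∎

**Remark 1 (Role of randomness).** The boundary $H_n$ is drawn once. It is then deterministic, and a ball adversary attacks it with full knowledge. Only the threat model, such as the norm and the radius, must be chosen independently of the draw. □

Our lower bounds are binary problems on $\mathbb R$ built from *blocks*. A block at $z$ is the interval $[z-0.01,z+0.01]$, over which given weights of the two classes are spread uniformly. We measure both errors in units of weight, since normalizing does not change the price. The comparison classifiers in these problems abstain outside the blocks.

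**Lemma II.2 (A test problem).** Let $r>0$ and $M>\beta r$. Place a block $Z$ at $0$ with weight $r$ of class 0 and weight $1$ of class 1. Place a block $V$ at $-0.9$ with weight $M$ of class 1. Consider either the ball adversary of radius 1, or the density adversary with $\tilde f_1$ uniform on $Z$ and $\tilde f_0$ uniform on $[2,3]$. If $h$ equals 1 on a fraction $u$ of $Z$, then
$$\Pi_\beta(h)\ge\max\Big\{1+(r-1)u,\ 1+\frac{1-u}{r}\Big\}. \tag{3}$$

*Proof.* Labeling $Z$ by 0 and $V$ by 1 has nominal error 1, while every $h_A$ has nominal error at least $(1-u)+ru$. By (1), this gives the first term.

Labeling both blocks by 1 has nominal error $r$. Under the ball adversary, its adversarial error is $r<M/\beta$. If $e_{\rm adv}(h_A)<M$, then $h_A$ outputs 0 nowhere on $Z$, because all of $V$ can reach every point of $Z$. Hence $e_{\rm nom}(h_A)\ge r+1-u$, and (1) gives the second term.

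Under the density adversary, the same classifier has adversarial error 0. If $e_{\rm adv}(h_A)<E$, then $h_A$ outputs 0 on a fraction at most $E$ of $Z$. Hence $e_{\rm nom}(h_A)\ge r+1-u-rE$, and we let $E\to0$. ∎

## III. Price of a fixed decision boundary

We begin with the default choice, a boundary with nominal error $e_B$.

**Theorem III.1 (Bayes boundary).** A Bayes boundary has price at most 2 against every adversary. For every $\beta\ge1$ and $\alpha<2$, there are problems with a density adversary, and with a ball adversary, in which every Bayes boundary has $\Pi_\beta>\alpha$.

*Proof.* Let $h$ be a Bayes boundary, $c$ any classifier, and $A=\{h\ne c\}$. Monotonicity gives $e_{\rm adv}(h_A)\le e_{\rm adv}(c)$. The union bound gives $e_{\rm nom}(h_A)\le e_{\rm nom}(c)+e_B\le2e_{\rm nom}(c)$. In Lemma II.2 with $r>1$, a Bayes boundary has $u=0$, so $\Pi_\beta\ge1+1/r$. Take $r$ close to 1. ∎

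If the adversary is known, we can order the labels at each $x$ from safest to least safe. The monitor will accept an initial segment of this order, whose length depends on the operating point. The next lemma gives one distribution on labels that serves all lengths.

**Lemma III.2 (One rule for all initial segments).** For every probability vector $\eta$ and every ordering of $\mathcal Y$, there is a probability vector $q$, Borel in $\eta$, such that every initial segment $S$ satisfies
$$1-\sum_{i\in S}q_i\eta_i\le\frac43\Big(1-\max_{i\in S}\eta_i\Big), \tag{4}$$
where $\max\varnothing=0$.

*Proof.* Scan the labels in order, and call a label a *record* if its posterior exceeds $1/4$ and all earlier posteriors. Let $u_1<\dots<u_s$ be the posteriors of the records, and put $u_0=1/4$. Give the $l$th record the mass $\frac43(1-u_{l-1}/u_l)$.

If $S$ contains no record, the right side of (4) is at least 1. If $S$ contains exactly $k\ge1$ records, then $\max_S\eta_i=u_k$, and the records contribute
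$$\frac43\sum_{l=1}^k(u_l-u_{l-1})=\frac{4u_k-1}{3}$$
to the sum, which gives (4).

It remains to show that the total mass is at most 1, since any remainder can be added to label 0. That is, we need $\sigma:=\sum_{l=1}^s(1-u_{l-1}/u_l)\le3/4$. The posteriors sum to 1, so $s\le3$.

- If $s\le1$, the claim follows from $u_s\le1$.
- If $s=2$, then $u_2\le1-u_1$, so
$$\sigma\le2-\frac1{4u_1}-\frac{u_1}{1-u_1}=\frac34-\frac{(3u_1-1)^2}{4u_1(1-u_1)}\le\frac34 .$$
- If $s=3$, then $u_3<1/2$. The inequality $1-1/t\le\ln t$ gives $\sigma\le\ln(u_3/u_0)<\ln2<3/4$. ∎

**Theorem III.3 (Known adversary).** Let $\delta>0$.

(i) Against any density adversary, some boundary has $\Pi(h)\le4/3+\delta$.

(ii) Against any subadditive adversary, some boundary has $\Pi_4(h)\le4/3+\delta$.

(iii) For every $\beta\ge1$, there are problems with a density adversary, and with a ball adversary, in which every boundary has $\Pi_\beta(h)\ge4/3$.

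*Proof.* (i) At each $x$, order the labels by increasing $b_i(x)$, breaking ties by index, and take $q(x)$ from Lemma III.2. Given $c$, let $S_c(x)$ be empty if $c(x)=\mathrm a$, and let $S_c(x)=\{i:b_i(x)\le b_{c(x)}(x)\}$ otherwise. Comparing integrands gives $e_{\rm adv}(h[S_c])\le e_{\rm adv}(c)$ for every $h$. The set $S_c(x)$ is an initial segment, and it contains $c(x)$ unless $c$ abstains. Hence (4) gives $N_q(S_c)\le\frac43e_{\rm nom}(c)$. By Lemma II.1, some outcome of some $H_n$ has the required price.

(ii) Fix $\gamma>0$. For each integer $j\ge0$, let $\nu_j=\inf\{e_{\rm nom}(c):e_{\rm adv}(c)\le2^{-j}\}$. Since $\nu_j\in[e_B,1]$, we can choose $c_j$ with
$$e_{\rm adv}(c_j)\le2^{-j},\qquad e_{\rm nom}(c_j)\le(1+\gamma)\nu_j .$$
Let $T_i(x)=\sup\{j:c_j(x)=i\}$, with $\sup\varnothing=-1$. Order the labels by decreasing $T_i(x)$, breaking ties by index, and take $q(x)$ from Lemma III.2.

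The set $S_j(x)=\{i:T_i(x)\ge j\}$ is an initial segment, and it contains $c_j(x)$ unless $c_j$ abstains. Hence $N_q(S_j)\le\frac43(1+\gamma)\nu_j$. For any $h$, the classifier $h[S_j]$ abstains exactly on $\bigcap_{l\ge j}\{h\ne c_l\}$. Subadditivity and monotonicity give
$$e_{\rm adv}(h[S_j])\le\sum_{l\ge j}e_{\rm adv}(c_l)\le2^{1-j}.$$

If $2^{-j-1}<e_{\rm adv}(c)\le2^{-j}$, then $\nu_j\le e_{\rm nom}(c)$, so $S_c=S_j$ satisfies (2) with $\alpha=\frac43(1+\gamma)$ and $\beta=4$. If $e_{\rm adv}(c)=0$, take $S_c=\bigcap_jS_j$. Then $e_{\rm adv}(h[S_c])=0$ by monotonicity, and $N_q(S_c)=\lim_jN_q(S_j)\le\alpha e_{\rm nom}(c)$ by monotone convergence. Apply Lemma II.1 with $\gamma$ small.

(iii) With $r=2$, the bound (3) is $\max\{1+u,(3-u)/2\}\ge4/3$. ∎

**Remark 2 (A single threshold suffices).** In both constructions, the abstain regions can be taken nested, as in [1]. In (ii), they are the sublevel sets of $T_{h(x)}(x)$. In (i), the Neyman–Pearson lemma shows that the optimal regions for a fixed $h$ are the sublevel sets of $p_{h(x)}f_{h(x)}(x)/b_{h(x)}(x)$, with ties split. □

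We now require the boundary to be chosen without knowledge of the adversary.

**Theorem III.4 (Unknown adversary).**

(i) There are random boundaries $H_n$, constructed from the priors and nominal densities alone, such that for every $\delta>0$ we have $\Pi(H_n)\le3/2+\delta$ with probability tending to one, uniformly over all adversaries.

(ii) For every $\beta\ge1$, there is a problem in which every boundary has $\Pi_\beta\ge3/2$ against at least one of the ball adversaries of radii 1 and 2.

*Proof.* (i) Give each label with $\eta_i>1/3$ the mass $\frac32-\frac1{2\eta_i}$. There are at most two such labels, and each mass is at most 1. If there are two, say $i$ and $j$, then $1/\eta_i+1/\eta_j\ge4$, so their total mass is also at most 1. Add the remainder to label 0. The resulting rule satisfies
$$1-q_i\eta_i\le\tfrac32(1-\eta_i)\quad\text{for every }i\in\mathcal Y .$$
Given $c$, take the list
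$$S_c(x)=\{c(x)\}\setminus\{\mathrm a\}. \tag{5}$$
Then $N_q(S_c)\le\frac32e_{\rm nom}(c)$, and monotonicity gives $e_{\rm adv}(h[S_c])\le e_{\rm adv}(c)$. Apply Lemma II.1.

(ii) Choose $M>0$ with $M^2>\beta(M+2)$, so that also $M>\beta$. Place a block $Z$ at 0 with weight 1 of each class. Place $V_0$ at $0.9$ with weight $M$ of class 0, and $V_1$ at $-1.9$ with weight $M^2$ of class 1. Let $c_i$ label $Z$ by $i$ and label $V_0,V_1$ correctly, so that $e_{\rm nom}(c_i)=1$. Let $h$ equal 1 on a fraction $u$ of $Z$.

At radius 1, $e_{\rm adv}(c_0)=1$. Any $h_A$ with adversarial error below $M$ outputs 1 nowhere on $Z$, so its nominal error is at least $1+u$.

At radius 2, $e_{\rm adv}(c_1)\le M+2$. Any $h_A$ with adversarial error below $M^2$ outputs 0 nowhere on $Z$, so its nominal error is at least $2-u$.

By (1), the two values of $\Pi_\beta(h)$ sum to at least 3. ∎

One might expect that knowing the radius restores the constant 4/3 without the factor 4 in Theorem III.3(ii). In fact, this knowledge improves the worst-case price by at most 0.01.

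**Theorem III.5 (Known ball adversary).** There is a binary problem on $\mathbb R$ in which every boundary has price at least $1.49$ against the ball adversary of radius 1.

*Proof.* Use the following blocks.

| Block | $V_1$ | $Z$ | $V_0$ | $V_0'$ | $W$ |
|---|---|---|---|---|---|
| Location | −0.9 | 0 | 0.2 | 0.9 | 1.5 |
| Weight of class 0 | 0 | 55 | 200 | 600 | 0 |
| Weight of class 1 | 400 | 45 | 0 | 0 | 37 |

An output of 0 anywhere on $Z$ exposes $V_1$, of weight 400, to a successful attack. An output of 1 on $Z$ exposes $V_0$ and $V_0'$, of total weight 800. An output of 1 on $W$ exposes $V_0'$, of weight 600.

Consider three classifiers that label $V_1,V_0,V_0'$ correctly. The block $V_1$ is out of reach of $V_0$ and $V_0'$, and $W$ is out of reach of $V_0$. The blocks $Z$ and $W$ have total weight 137. This gives the following errors.

| | On $Z$ | On $W$ | $e_{\rm nom}$ | $e_{\rm adv}$ at most |
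|---|---|---|---|---|
| $c_1$ | 0 | 1 | 45 | 1137 |
| $c_2$ | 1 | 1 | 55 | 937 |
| $c_3$ | 0 | abstain | 82 | 537 |

Suppose $\Pi(h)<1.49$, and let $h$ equal 1 on a fraction $u$ of $Z$. The nominal error of $h_A$ on $Z$ is at least $45+55u$ if it never outputs 1 there, and at least $100-45u$ if it never outputs 0 there. We apply (1) three times.

From $c_1$, some $h_A$ has $e_{\rm nom}\le67.05$ and $e_{\rm adv}<1200$. It cannot output both labels on $Z$. Hence $u<0.401$ or $u>0.732$.

From $c_2$, some $h_A$ has $e_{\rm nom}\le81.95$ and $e_{\rm adv}<1000$. If it output 0 on $Z$, it could output 1 on neither $Z$ nor $W$, and its nominal error would be at least 82. Hence $100-45u\le81.95$. This gives $u>0.401$, and therefore $u>0.732$.

From $c_3$, some $h_A$ has $e_{\rm nom}\le122.18$ and $e_{\rm adv}<600$. It outputs 1 on neither $Z$ nor $W$. Hence $82+55u\le122.18$, so $u<0.731$, a contradiction. ∎

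The constant 3/2 is a worst case over distributions. For two classes, we can solve the design problem for each distribution. For $\theta\ge0$, let
$$\varphi_\theta=\max\big\{\eta_0\eta_1-\theta(\eta_0^2+\eta_1^2),\ -\theta\min(\eta_0,\eta_1)\big\},\qquad\Phi(\theta)=\int\varphi_\theta\,d\mu .$$
Both terms have slope at most $-\min(\eta_0,\eta_1)$ in $\theta$, and $e_B>0$, so the continuous function $\Phi$ is strictly decreasing. Since $\Phi(0)>0\ge\Phi(1/2)$, it has a unique zero $\theta^*\in(0,1/2]$.

**Theorem III.6 (Optimal design for two classes).** For $m=2$, the optimal price against an unknown adversary is $1+\theta^*$, in the following sense.

(i) Let $q_1$ be $\eta_1+\theta^*(\eta_1-\eta_0)$ truncated to $[0,1]$, let $q_0=1-q_1$, and let $H_n$ realize $q$. For every $\delta>0$, we have $\Pi(H_n)\le1+\theta^*+\delta$ with probability tending to one, uniformly over all adversaries.

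(ii) For every random boundary $H$ and every $\theta\in[0,\theta^*)$, there is a density adversary against which, with probability at least $\Phi(\theta)/2$, we have $\Pi_\beta(H)>1+\theta$ for all $\beta\ge1$.

*Proof.* For any rule $q$, put $D_i=\eta_i(1-q_i)-\theta(1-\eta_i)$ and $D_{\mathrm a}=-\theta$. The list (5) satisfies
$$N_q(S_c)-(1+\theta)e_{\rm nom}(c)=\int D_{c(x)}(x)\,d\mu. \tag{6}$$

We claim that $\min_q\max(D_0,D_1)=\varphi_\theta$ at each $x$. By symmetry, assume $\eta_1\le\eta_0$. As functions of $q_1$, the quantity $D_0=\eta_0q_1-\theta\eta_1$ is increasing and $D_1=\eta_1(1-q_1)-\theta\eta_0$ is nonincreasing. They cross at $\bar q=\eta_1+\theta(\eta_1-\eta_0)\le1/2$, with value $\eta_0\eta_1-\theta(\eta_0^2+\eta_1^2)$. The minimum over $[0,1]$ is therefore attained at $\max(\bar q,0)$, and it equals $\max\{D_0(\bar q),D_0(0)\}=\varphi_\theta$.

(i) For $\theta=\theta^*$, the stated rule attains this minimum, and $D_{\mathrm a}\le\varphi_\theta$ as well. So (6) is at most $\Phi(\theta^*)=0$, and Lemma II.1 applies.

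(ii) Let $q(x)$ be the law of $H(x)$, and let $c(x)\in\{0,1\}$ maximize $D_i(x)$. By (6) and Fubini's theorem,
$$Y=e_{\rm nom}(H[S_c])-(1+\theta)e_{\rm nom}(c)$$
has mean at least $\Phi(\theta)$. Change $c$ on two small balls so that both sets $\{c=i\}$ have positive Lebesgue measure and $\mathbf E Y\ge\Phi(\theta)/2$. Since $Y\le1$, we get $\mathbf P[Y>0]\ge\Phi(\theta)/2$.

Let $\tilde f_i$ be a density that is positive exactly on $\{c=i\}$, and let $\tilde\mu$ have density $p_0\tilde f_0+p_1\tilde f_1$. Then $e_{\rm adv}(c)=0$. For any $h$ and $A$, the set $B=\{h\ne c\}\setminus A$ satisfies
$$e_{\rm adv}(h_A)=\tilde\mu(B),\qquad e_{\rm nom}(h_A)\ge e_{\rm nom}(h[S_c])-\mu(B).$$
The density of $\tilde\mu$ is everywhere positive, so $\tilde\mu(B)\to0$ forces $\mu(B)\to0$. Letting $E\to0$ in (1) gives $\Pi_\beta(h)\ge e_{\rm nom}(h[S_c])/e_{\rm nom}(c)$. Thus $\Pi_\beta(H)>1+\theta$ whenever $Y>0$. ∎

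**Example 1 (Exponential distributions).** Take the nominal model of [1, Example 1], with equal priors and exponential densities of rates $3/2$ and $1/2$. In the variable $z=\sqrt3\,e^{-x/2}\in(0,\sqrt3]$, the two classes have masses $z^2dz/(2\sqrt3)$ and $dz/(2\sqrt3)$. For $0<\theta\le1/2$, the first term of $\varphi_\theta$ attains the maximum exactly when $z^2\ge\theta/(1+\theta)$. Integrating gives
$$2\sqrt3\,\Phi(\theta)=\sqrt3-\sqrt{\theta(1+\theta)}-(1+2\theta)\Big(\frac\pi3-\arctan\sqrt{\tfrac{\theta}{1+\theta}}\Big).$$
Numerically, the optimal price is $1+\theta^*\approx1.39$. The optimal rule interleaves the two labels on about $[0,2.37]$ and outputs 1 to the right of this interval. In comparison, let $h$ be the Bayes boundary, which switches at $\ln3$. The last step of the proof, with $c=1-h$, gives an adversary against which $\Pi(h)\ge1/(1-e_B)\approx1.44$. □

## IV. Learning the boundary from nominal data

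The constructions above use the posteriors. We now show that a standard classifier produces nearly the right interleaving from clean samples alone. Let $m=2$ and let $k$ be odd. Let $H_n^k$ be the majority vote of the $k$ Euclidean nearest neighbors among $n$ independent labeled samples. Define
$$Q_k(t)=\mathbf P[\mathrm{Bin}(k,t)>k/2],\qquad\kappa_k=\sup_{0<t<1}\frac{1-tQ_k(t)}{1-t}.$$

We use two classical facts about the $l$th nearest neighbor $X_{(l)}(x)$, for fixed $l$ and $n\to\infty$ [15, Lemmas 5.1 and 5.4]. First, $X_{(l)}(x)\to x$ almost surely for every $x$ in the support of $\mu$. Second, $\mathbf E\int|g(X_{(l)}(x))-g(x)|\,d\mu\to0$ for every $\mu$-integrable $g$.

**Theorem IV.1 (Price of learned boundaries).**

(i) For every binary problem and $\delta>0$, we have $\Pi(H_n^k)\le\kappa_k+\delta$ with probability tending to one, uniformly over all adversaries. No smaller constant has this property.

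(ii) We have $\kappa_1=2$ and $3/2\le\kappa_5\le3/2+1/448<1.503$.

(iii) Suppose that a learning rule returns boundaries $G_n$ with $e_{\rm nom}(G_n)\to e_B$ in probability on every binary problem. Then, for every $\alpha<2$, there is a problem with a ball adversary in which $\Pi(G_n)>\alpha$ with probability tending to one.

*Proof.* (i) We first show that $H_n^k$ realizes the rule $q_i=Q_k(\eta_i)$. Condition on the sample locations, so that the sample labels are independent. Couple the labels of the neighbors of $x$ with independent Bernoulli variables of mean $\eta_1(x)$. This shows that the conditional mean of $e_{\rm nom}(H_n^k[S])$ differs from $N_q(S)$ by at most
$$\sum_{l=1}^k\int|\eta_1(X_{(l)}(x))-\eta_1(x)|\,d\mu .$$
The expectation of this bound tends to zero by the second fact.

The outputs at $x$ and $x'$ are conditionally independent unless these points share one of their $k$ neighbors. The conditional variance is therefore at most the $\mu\times\mu$ measure of such pairs. Its expectation tends to zero by the first fact and dominated convergence, since $x\ne x'$ almost everywhere. Neither bound depends on $S$, so Markov's and Chebyshev's inequalities give $r_n(t)\to0$.

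By definition, $1-q_i\eta_i\le\kappa_k(1-\eta_i)$. Lemma II.1 with the lists (5) now gives the upper bound.

For sharpness, use Lemma II.2 with $r=(1-t)/t$, so that $\eta_1=t$ on $Z$. Apply the realization property to the list that equals $\{1\}$ on $Z$ and is empty elsewhere. It gives $u\to Q_k(t)$ in probability, so the second term of (3) tends to $(1-tQ_k(t))/(1-t)$.

(ii) For $k=1$, the ratio defining $\kappa_k$ is $1+t$. For $k=5$, we have $1-Q_5(t)=(1-t)^3(1+3t+6t^2)$. With $t=\frac12+v$, the ratio equals
$$1+t(1-t)^2(1+3t+6t^2)=\frac32+\frac v8-\frac74v^2+v^2\Big(v+\frac12\Big)\Big(6v^2+3v-\frac72\Big).$$
This is $3/2$ at $v=0$. For $|v|\le1/2$, the last term is nonpositive, and $v/8-7v^2/4\le1/448$.

(iii) Use Lemma II.2 with $r>1$ and $1+1/r>\alpha$. In units of weight, $e_B=1$ and $e_{\rm nom}(G_n)\ge1+(r-1)u$. Hence $u\to0$ in probability, and (3) gives the claim. ∎

**Remark 3 (Comparison with classifiers that never abstain).** Wang, Jha, and Chaudhuri [10] show that, for fixed $k$, the nearest neighbor classifier has vanishing robustness radius wherever the posterior is continuous and strictly between 0 and 1. For rapidly growing $k$, its robustness approaches that of the Bayes classifier. Under our criterion the order is reversed. The irregular boundary at $k=5$ keeps both labels available in ambiguous regions, so that the monitor can later veto whichever label turns out to be dangerous. This advantage relies on the freedom to choose irregular abstain regions. □

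## V. Conclusion and future work

We have measured how much is lost by committing to a decision boundary and tuning only the abstain region. In the worst case, the loss in nominal error is a factor 2 for the Bayes boundary, 3/2 for the best design that ignores the adversary, and 4/3 for the best design that knows the perturbed densities. For two classes, five nearest neighbors come within 0.003 of the second constant. Two values remain open for a known ball adversary: the exact price in $[1.49,3/2]$, and the smallest relaxation of the adversarial error that restores 4/3. Our results concern achievable errors, and we make no claim that the abstain regions can be computed efficiently against a ball adversary. The price under limits on the complexity of the boundary and of the monitor is a further question.
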